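\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\rd}{\mathbf{R}^d}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{An Elementary Proof of the Sobolev Approximation Rate\\ for Modulation Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdeljawad and Cordero proved that shallow networks with $N$ windowed units approximate functions in a weighted modulation space with error
\[
\|f-f_N\|_{W^{n,r}(\Omega)}\le C\,N^{-1/2}\,|\Omega|^{1/r}\,\|f\|_{M^{p,q}_m(\rd)} .
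\]
We give a short proof that uses only scalar estimates. We write down one random neuron whose mean is $f$, bound its derivatives by the Cauchy--Schwarz inequality, and average independent copies. No weighted dictionary, variation space, vector-valued integral or type-2 inequality is needed. The constant is explicit and independent of $\Omega$, and the same computation gives the rate on all of $\rd$. The proof covers $2\le r<\infty$, and we show by an example that the statement fails for $r=\infty$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A basic question about neural networks is which functions they approximate at a rate that does not deteriorate with the dimension. Barron \cite{Barron} showed that a finite first moment of the Fourier transform gives the rate $N^{-1/2}$ in $L^2$ for shallow sigmoidal networks. His proof represents the target as an average of neurons and then samples, following an idea of Maurey \cite{Pisier}. For differential equations one must also approximate derivatives. Rates in Sobolev norms were obtained by Hornik, Stinchcombe, White and Auer \cite{HSWA} and by Siegel and Xu \cite{SX}.

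\emph{Modulation spaces} \cite{Feichtinger,Grochenig} measure decay in space and in frequency together. Parhi and Unser \cite{PU} studied dimension-independent approximation in these spaces. Abdeljawad and Cordero \cite{AC} introduced networks with units
\begin{equation}\label{eq:unit}
x\mapsto \sigma\Big(\tfrac{\eta\cdot x}{\tau}+b\Big)\,
\varphi\Big(\tfrac{\eta\cdot x}{\tau}+b-t\Big)\,\phi(x-y),
\end{equation}
where $\sigma$ is an activation function and $\varphi,\phi$ are Schwartz windows. Their main result \cite[Theorem 19]{AC} is the rate $N^{-1/2}$ in $W^{n,r}(\Omega)$, for bounded $\Omega$ and targets in $M^{p,q}_m(\rd)$.

Their proof builds on that of \cite[Theorem 2]{SX}. The most concise version we know is due to Hu, Liu, Liu and Shen \cite[Theorem 3.1]{HLLS}, who treat chirped units in dimension one; see also \cite{ACC} for a related theory of metaplectic networks. Once $f$ has been written as an integral of units, the proofs in \cite{AC,HLLS} require four further ingredients:
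\begin{enumerate}
\item A second dictionary, obtained by dividing each unit by the weight
\[
\jb{\eta}^n\big\langle(|b|-R_\Omega|\eta/\tau|)_+\big\rangle^{s},\qquad R_\Omega=\sup_{x\in\Omega}|x|,\quad s<-1,
\]
with estimates for the integral of this weight and for the norms of the new atoms.
\item An integral with values in $W^{n,r}(\Omega)$, which places $f$ in the variation space of that dictionary.
\item The type-2 property of $W^{n,r}(\Omega)$, and Maurey's theorem for spaces of type 2.
\item The sharp weighted embedding theorem for modulation spaces from \cite{GFWZ}.
\end{enumerate}
The purpose of this paper is to prove the theorem without them.

\subsection{Main Contributions}

\paragraph{1. A Pointwise Proof of the Local Theorem.}
Theorem~\ref{thm:local} contains \cite[Theorem 19]{AC}, with the same dictionary, weights and regularity of $\sigma$. The simplification comes from the choice of the bias. With $w=\eta/\tau$ and $\jb w=(1+|w|^2)^{1/2}$, we take
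\[
b=\zeta\jb{w}-w\cdot y,\qquad \zeta \text{ a standard Cauchy variable}.
\]
The Cauchy--Schwarz inequality then gives
\[
\zeta^2\le (w\cdot x+b)^2+|x-y|^2\qquad\text{for every }x\in\rd .
\]
Hence the two windows in \eqref{eq:unit} absorb the reciprocal of the Cauchy density, and the domain plays no role. At each point $x$ we are left with an average of bounded independent complex numbers. Its moments are estimated by expanding a power.

\paragraph{2. Uniformity in the Domain.}
The constant does not depend on $\Omega$, whereas the one obtained in \cite{AC} grows with $R_\Omega$. The same random network achieves the rate in $W^{n,r}(\rd)$ in every dimension (Theorem~\ref{thm:global}).

\paragraph{3. The Range of the Exponent.}
In \cite{AC} the hypothesis is written as $r\ge2$, and both the formula for the norm and the type-2 argument presuppose that $r$ is finite. Proposition~\ref{prop:endpoint} shows that the statement is false for $r=\infty$, so $2\le r<\infty$ is its full range. This example is not used in the proofs of the theorems.

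\medskip
Several of our ingredients are known. As in \cite{AC}, we combine the inversion formula for the short-time Fourier transform with the representation of a plane wave as an integral over the bias, for which see \cite[Eq.~(20)]{SX}. Averaging independent samples is Maurey's idea. Centring the bias at $y$ appears in the whole-line result of \cite{HLLS}. Cauchy biases, drawn independently of the weights, are used by Neufeld and Schmocker \cite{NS}. What we add is the combination of the centre $-w\cdot y$ with the scale $\jb w$, and the pointwise argument that it permits.

\subsection{Organization of Paper}

Section~\ref{sec:prelim} fixes notation, states the two standard facts that we quote, and proves the scalar moment bound. Section~\ref{sec:embedding} reduces the problem to $p=q=1$. Section~\ref{sec:rates} proves the approximation theorems. Appendix~\ref{app} treats $r=\infty$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
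\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\textbf{Notations.} We write $\jb z=(1+|z|^2)^{1/2}$, $v_s(z)=\jb z^s$ and $\widehat h(\xi)=\int h(x)e^{-2\pi i x\cdot\xi}\,dx$. The exponent conjugate to $p$ is $p'$, with $p'=\infty$ when $0<p\le1$. For an open set $\Omega\subseteq\rd$, an integer $n\ge0$ and $2\le r<\infty$,
\[
\|h\|_{W^{n,r}(\Omega)}^r=\sum_{|\alpha|\le n}\int_\Omega|\partial^\alpha h(x)|^r\,dx ,
\]
where the derivatives are weak. Given a set of functions $\D$, we denote by $\Sigma_N(\D)$ the set of linear combinations of at most $N$ of its elements. Coefficients are complex. When $\D$ and the target are real, taking real parts gives real coefficients without increasing the error.

\subsection{The Short-Time Fourier Transform and Modulation Spaces}

Fix $\phi\in\mathscr S(\rd)$ with $\|\phi\|_{L^2}=1$. The short-time Fourier transform of $f\in\mathscr S'(\rd)$ is
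\[
V_\phi f(y,\eta)=\int_{\rd} f(x)\,\overline{\phi(x-y)}\,e^{-2\pi i\eta\cdot x}\,dx,
\]
the integral being a distributional pairing. For $0<p,q\le\infty$ and $m(y,\eta)=(v_{s_1}\otimes v_{s_2})(y,\eta)=\jb y^{s_1}\jb\eta^{s_2}$, the space $M^{p,q}_m(\rd)$ is defined by the finiteness of
\[
\|f\|_{M^{p,q}_m}=\Big\|\,\|m(y,\eta)V_\phi f(y,\eta)\|_{L^p(dy)}\Big\|_{L^q(d\eta)} .
\]
We abbreviate $M^{1,1}_m$ to $M^1_m$. We quote two basic facts.
\begin{enumerate}[(i)]
\item \emph{Inversion} \cite[Section 11.2]{Grochenig}. If $V_\phi f\in L^1(\R^{2d})$, then $f$ is the bounded continuous function
\begin{equation}\label{eq:inversion}
f(x)=\int_{\R^{2d}}V_\phi f(y,\eta)\,e^{2\pi i\eta\cdot x}\,\phi(x-y)\,dy\,d\eta .
\end{equation}
\item \emph{Windows and exponents} \cite{GS}. All nonzero Schwartz windows give equivalent quasi-norms on $M^{p,q}_m$, and $M^{p,q}_m\hookrightarrow M^{P,Q}_m$ whenever $p\le P$ and $q\le Q$.
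\end{enumerate}
The inclusion in (ii) is needed only when $p<1$ or $q<1$.

\subsection{A Scalar Sampling Estimate}

The next bound is classical in nature. We include its proof, which is the usual counting argument for Khintchine's inequality.

\begin{lemma}\label{lem:moment}
Let $Y_1,\dots,Y_N$ be independent copies of a complex random variable $Y$ with $|Y|\le B$, where $B>0$. For $2\le r<\infty$,
\[
\E\Big|\frac1N\sum_{j=1}^N Y_j-\E Y\Big|^r\le\Big(\frac{4r}{N}\Big)^{r/2}(2B)^{r-2}\,\E|Y|^2 .
\]
\end{lemma}

\begin{proof}
By scaling we may take $2B=1$. Put $Z_j=Y_j-\E Y$ and $\kappa=\E|Y|^2$, so that $|Z_j|\le1$ and $\E|Z_j|^2\le\kappa$. For an integer $1\le\ell\le r$, expand $\E|\sum_jZ_j|^{2\ell}$ as a sum over $2\ell$-tuples of indices. A term vanishes if some index occurs exactly once. Every other term has modulus at most $\kappa$ and involves at most $\ell$ distinct indices.

There are at most $(e\ell N)^\ell$ such terms: their number is bounded by $\binom N\ell\ell^{2\ell}$ if $N\ge\ell$, and by $N^{2\ell}$ if $N<\ell$. Thus $T=(4rN)^{-1/2}\sum_jZ_j$ satisfies $\E|T|^{2\ell}\le\kappa$. H\"older's inequality between the cases $\ell=1$ and $\ell=\lceil r/2\rceil$ gives $\E|T|^r\le\kappa$.
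\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An Embedding for Modulation Spaces}\label{sec:embedding}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The weights considered in \cite{AC} are $m=v_{s_1}\otimes v_{s_2}$ with
\begin{equation}\label{eq:indices}
\begin{cases}
s_1=0 \ \text{ if } p\le1, & s_1>d/p'\ \text{ if } p>1,\\[2pt]
s_2=n+1\ \text{ if } q\le1, & s_2>n+1+d/q'\ \text{ if } q>1 .
\end{cases}
\end{equation}

\begin{lemma}\label{lem:embedding}
If $0<p,q\le\infty$ and \eqref{eq:indices} holds, then $\|f\|_{M^1_{1\otimes v_{n+1}}}\le C_0\|f\|_{M^{p,q}_m}$, with $C_0$ independent of $f$.
\end{lemma}

\begin{proof}
Let $P=\max\{p,1\}$ and $Q=\max\{q,1\}$. H\"older's inequality in $y$ and then in $\eta$ gives
\[
\|f\|_{M^1_{1\otimes v_{n+1}}}\le\|v_{-s_1}\|_{L^{p'}}\,\|v_{n+1-s_2}\|_{L^{q'}}\,\|f\|_{M^{P,Q}_m}.
\]
The first two factors are finite by \eqref{eq:indices}, and $M^{p,q}_m\hookrightarrow M^{P,Q}_m$.
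\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence Rates in Sobolev Norms}\label{sec:rates}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\sigma\in W^{k,\infty}(\R)$ with $k\ge n$, let $\varphi\in\mathscr S(\R)$ and $t,\tau\in\R$, and put $g(u)=\sigma(u)\varphi(u-t)$. The nondegeneracy assumption of \cite{AC} reads as follows.

\medskip
\noindent\textbf{Condition (A):} $\tau\ne0$ and $\widehat g(\tau)\neq0$.
\medskip

\noindent By the product rule,
\begin{equation}\label{eq:G}
G:=\max_{0\le j\le n}\|v_2\,g^{(j)}\|_{L^\infty(\R)}<\infty .
\end{equation}
We fix Borel representatives of the $g^{(j)}$ that obey this bound everywhere. For $w\in\rd\setminus\{0\}$, a linear change of variables shows that the weak derivative $\partial^\beta$ of $g(w\cdot x+b)$ is $w^\beta g^{(|\beta|)}(w\cdot x+b)$ for $|\beta|\le n$. We always use this version, which is jointly Borel in $(x,w,b)$. Finally, the substitution $u=w\cdot x+b$ gives
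\begin{equation}\label{eq:phase}
\int_\R g(w\cdot x+b)\,e^{-2\pi i\tau b}\,db=\widehat g(\tau)\,e^{2\pi i\tau w\cdot x}.
\end{equation}

\begin{theorem}[Local Approximation]\label{thm:local}
Let $k\ge n\ge0$ be integers, $0<p,q\le\infty$ and $2\le r<\infty$. Let $\sigma\in W^{k,\infty}(\R)$, $\varphi\in\mathscr S(\R)$ and $t,\tau\in\R$ satisfy Condition \textup{(A)}, and let $\phi\in\mathscr S(\rd)\setminus\{0\}$. Let $\D$ be the set of units \eqref{eq:unit} with $(y,\eta,b)\in\rd\times\rd\times\R$, and let $m=v_{s_1}\otimes v_{s_2}$ satisfy \eqref{eq:indices}. Then there is a constant $C$ such that
\[
\inf_{f_N\in\Sigma_N(\D)}\|f-f_N\|_{W^{n,r}(\Omega)}\le C\,N^{-1/2}\,|\Omega|^{1/r}\,\|f\|_{M^{p,q}_m(\rd)}
\]
for all $f\in M^{p,q}_m(\rd)$, all $N\ge1$ and all open sets $\Omega\subset\rd$ of finite measure.
\end{theorem}

\begin{proof}
Multiplying $\phi$ by a nonzero constant does not change $\Sigma_N(\D)$, so we assume $\|\phi\|_{L^2}=1$. Write $w=\eta/\tau$. By Lemma~\ref{lem:embedding},
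\begin{equation}\label{eq:A}
A:=\int_{\R^{2d}}\jb w^{n+1}|V_\phi f(y,\eta)|\,dy\,d\eta\le C_0\max\{1,|\tau|^{-n-1}\}\,\|f\|_{M^{p,q}_m}.
\end{equation}
It suffices to prove the estimate with $A$ in place of $\|f\|_{M^{p,q}_m}$. The case $f=0$ is trivial, so we normalize $A=1$.

\medskip
\noindent\textit{Step 1: A random neuron.}
Draw $(y,\eta)$ with density $\jb w^{n+1}|V_\phi f(y,\eta)|$ and, independently, $\zeta\in\R$ with density $1/(\pi(1+\zeta^2))$. Almost surely $w\ne0$ and $V_\phi f(y,\eta)\neq0$. Set
\[
b=\zeta\jb w-w\cdot y,\qquad \omega=\frac{V_\phi f(y,\eta)}{|V_\phi f(y,\eta)|},
\]
and define
\[
X(x)=\frac{\pi(1+\zeta^2)\,\omega\,e^{-2\pi i\tau b}}{\widehat g(\tau)\,\jb w^{n}}\;g(w\cdot x+b)\,\phi(x-y).
\]
This is a scalar multiple of an element of $\D$.

\medskip
\noindent\textit{Step 2: Its derivatives are bounded.}
Put $u=w\cdot x+b$ and $z=x-y$. By the Cauchy--Schwarz inequality,
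\[
|\zeta|\jb w=|u-w\cdot z|\le\jb w\,(u^2+|z|^2)^{1/2},
\qquad\text{hence}\qquad
1+\zeta^2\le\jb u^2\jb z^2 .
\]
For $|\alpha|\le n$, the derivative $\partial_x^\alpha[g(u)\phi(z)]$ is a sum of $2^{|\alpha|}$ terms $w^\beta g^{(|\beta|)}(u)\,\partial^{\alpha-\beta}\phi(z)$ with $\beta\le\alpha$, and $|w^\beta|\le\jb w^n$. By \eqref{eq:G}, for every $x\in\rd$,
\begin{equation}\label{eq:envelope}
|\partial^\alpha X(x)|\le\Phi(x-y),\qquad
\Phi(z):=\frac{2^n\pi G}{|\widehat g(\tau)|}\,\jb z^2\max_{|\gamma|\le n}|\partial^\gamma\phi(z)| .
\end{equation}
Since $\phi$ is a Schwartz function, $B:=\sup\Phi$ is finite.

\medskip
\noindent\textit{Step 3: Its mean is $f$.}
We integrate first in $\zeta$. The factor $\pi(1+\zeta^2)$ cancels the density, and $d\zeta=db/\jb w$. Thus \eqref{eq:phase} gives
\[
\E\big[X(x)\,\big|\,y,\eta\big]=\frac{\omega}{\jb w^{n+1}}\,e^{2\pi i\eta\cdot x}\,\phi(x-y).
\]
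Integrating against the density of $(y,\eta)$ and using \eqref{eq:inversion}, we find $\E X(x)=f(x)$. By \eqref{eq:envelope}, we may pair with a test function and apply Fubini's theorem. This gives $\E\,\partial^\alpha X(x)=\partial^\alpha f(x)$ for almost every $x$ and all $|\alpha|\le n$.

\medskip
\noindent\textit{Step 4: Averaging.}
Let $f_N\in\Sigma_N(\D)$ be the average of $N$ independent copies of $X$. Apply Lemma~\ref{lem:moment} to $Y=\partial^\alpha X(x)$, integrate over $x\in\Omega$, and sum over the $\binom{n+d}{n}$ multi-indices $\alpha$:
\begin{equation}\label{eq:master}
\E\|f-f_N\|^r_{W^{n,r}(\Omega)}\le\binom{n+d}{n}\Big(\frac{4r}{N}\Big)^{r/2}(2B)^{r-2}\;\E\int_\Omega\Phi(x-y)^2\,dx .
\end{equation}
The last integral is at most $B^2|\Omega|$. Hence some realization satisfies
\[
\|f-f_N\|_{W^{n,r}(\Omega)}\le4B\sqrt r\,\binom{n+d}{n}^{1/r}N^{-1/2}\,|\Omega|^{1/r}.\qedhere
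\]
\end{proof}

\begin{remark}
With $\|\phi\|_{L^2}=1$ and the modulation norm computed with $\phi$, the proof gives
\[
C=4B\sqrt r\,\binom{n+d}{n}^{1/r}\max\{1,|\tau|^{-n-1}\}\,C_0,
\]
where $C_0=1$ for $p=q=1$. It also explains the exponent $n+1$ in \eqref{eq:indices}. Differentiation accounts for $n$ powers of $\jb w$, and the Jacobian $db/d\zeta$ for the remaining one.
\end{remark}

\begin{remark}
(1) In \cite{AC}, Condition (A) is introduced for real $\varphi$ in the form $V_\varphi\sigma(t,\tau)\neq0$, and then $V_\varphi\sigma(t,\tau)=\widehat g(\tau)$. That form suffices for complex $\varphi$ too. It implies $g\neq0$ in $L^1$, so $\widehat g(\tau')\ne0$ for some $\tau'\neq0$, and replacing $\tau$ by $\tau'$ leaves the set $\D$ unchanged.

(2) Apart from Condition (A), the activation enters only through \eqref{eq:G}. The proof therefore applies to every $\sigma\in W^{n,\infty}_{\mathrm{loc}}(\R)$ whose derivatives of order $0,\dots,n$ grow at most polynomially. For $n\le1$ this includes the ReLU used in the experiments of \cite{AC}; for $d=1$, compare \cite[Corollary 3.9]{HLLS}.
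\end{remark}

The measure of $\Omega$ was used only after \eqref{eq:master}, so the whole space needs no new argument.

\begin{theorem}[Global Approximation]\label{thm:global}
Under the assumptions of Theorem~\ref{thm:local}, there is a constant $C$ such that
\[
\inf_{f_N\in\Sigma_N(\D)}\|f-f_N\|_{W^{n,r}(\rd)}\le C\,N^{-1/2}\,\|f\|_{M^{p,q}_m(\rd)}
\]
for all $f\in M^{p,q}_m(\rd)$ and all $N\ge1$.
\end{theorem}

\begin{proof}
For $\Omega=\rd$, the integral in \eqref{eq:master} equals $\|\Phi\|_{L^2}^2$, which is finite.
\end{proof}

\begin{remark}
Here the centres $y$ range over all of $\rd$. In \cite[Theorem 25]{AC} they are confined to a bounded set. As observed in \cite{HLLS}, this is not possible in general: if $\phi$ has compact support, all such networks vanish outside one fixed compact set. A global theorem with unrestricted centres is proved in \cite{HLLS} for $d=1$. It allows the smaller frequency exponent $n+1-1/r$, a refinement that we do not pursue.
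\end{remark}

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Failure of the Rate for $r=\infty$}\label{app}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This appendix shows that the assumption $r<\infty$ cannot be dropped from Theorem~\ref{thm:local}, even if $C$ may depend on $f$ and $\Omega$. We adapt the classical construction of test functions by infinite convolution \cite[Section 1.3]{Hormander}. Let $\Omega=(-1,1)^d$ and
\[
E_N(f)=\inf_{f_N\in\Sigma_N(\D)}\|f-f_N\|_{L^\infty(\Omega)} .
\]

\begin{proposition}\label{prop:endpoint}
Let $d\ge5$ and $n=k=0$. There exist $\sigma,\varphi,\phi,t,\tau$ as in Theorem~\ref{thm:local} and $f\in M^1_{1\otimes v_1}(\rd)$ such that $\sup_N N^{1/2}E_N(f)=\infty$.
\end{proposition}

\begin{proof}
\textit{Step 1: The activation.}
Let $\sigma$ be the indicator function of a compact nowhere dense set of positive measure, let $\varphi(u)=e^{-u^2}$, and let $t=0$. Since $\widehat g(0)>0$, Condition (A) holds for small $\tau\ne0$. A unit with $\eta\neq0$ vanishes on a dense open set, and a unit with $\eta=0$ is a multiple of a translate of $\phi$. So each $f_N\in\Sigma_N(\D)$ agrees on a dense open set with some $h=\sum_{j=1}^Na_j\phi(\cdot-y_j)$. For continuous $f$ it follows that
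\begin{equation}\label{eq:reduce}
\|f-f_N\|_{L^\infty(\Omega)}\ge\sup_\Omega|f-h| .
\end{equation}

\noindent\textit{Step 2: The window.}
For $j\ge1$ let $\psi_j(u)=16^je^{-16^ju}\mathbf 1_{u>0}$, and define $\psi$ by
\[
\widehat\psi(\xi)=\prod_{j\ge1}\widehat{\psi_j}(\xi)=\prod_{j\ge1}\big(1+2\pi i\,16^{-j}\xi\big)^{-1}.
\]
In the strip $|\operatorname{Im}\xi|<1$ we have $|1+2\pi i\,16^{-j}\xi|\ge\max\{1-2\pi16^{-j},\,2\pi16^{-j}|\operatorname{Re}\xi|\}$. The product is therefore holomorphic there and decays faster than every power of $|\xi|$. By Cauchy's estimates $\psi\in\mathscr S(\R)$, and $\widehat\psi(0)=1$. We take $\phi(x)=\psi(x_1)\cdots\psi(x_d)$.

\medskip
\noindent\textit{Step 3: A measure that localizes the window.}
Let $0<\varepsilon<1$ and $\lambda=\varepsilon^{-2}$. We claim that there is a complex measure $\nu$ on $[0,\varepsilon]$ with
\begin{equation}\label{eq:nu}
\|\nu\|\le e^2,\qquad\int e^{-i\lambda u}\,d\nu(u)=1,\qquad\operatorname{supp}(\psi*\nu)\subseteq[0,\varepsilon],
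\end{equation}
where $\|\nu\|$ is the total variation. Let $\beta_j$ be the uniform probability density on $[0,2^{-j}\varepsilon]$. Its distributional derivative $\beta_j'$ is a measure with total mass $0$ and total variation $2^{j+1}/\varepsilon$. Put
\[
\nu_j=\frac{1}{16^j+i\lambda}\Big(16^j+\frac{d}{du}\Big)\big(e^{i\lambda u}\beta_j\big)
=e^{i\lambda u}\Big(\beta_j+\frac{\beta_j'}{16^j+i\lambda}\Big).
\]
Then $\int e^{-i\lambda u}\,d\nu_j=1$. Since $|16^j+i\lambda|\ge(16^j\lambda)^{1/2}=4^j/\varepsilon$, we also have $\|\nu_j\|\le1+2^{1-j}$. Moreover $16^j\psi_j+\psi_j'$ is a multiple of the Dirac mass at $0$, so $\psi_j*\nu_j$ is supported in $[0,2^{-j}\varepsilon]$.

The measures $\nu_1*\dots*\nu_J$ are supported in $[0,\varepsilon]$ and have total variation at most $e^2$. A subsequence converges weak-$*$ to a measure $\nu$ with the first two properties in \eqref{eq:nu}. Along this subsequence, $(\psi_1*\nu_1)*\dots*(\psi_J*\nu_J)$ tends to $\psi*\nu$ in $\mathscr S'(\R)$, because the Fourier transforms converge pointwise and boundedly. This gives the third property.

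\medskip
\noindent\textit{Step 4: The lower bound.}
Given $N$, take $\varepsilon=(2N)^{-1/d}$ and $\mu=\nu^{\otimes d}$. Fix $\theta\in\mathcal C_c^\infty(\rd)$ equal to $1$ on $\Omega$, and let
\[
F_N(x)=\theta(x)\,e^{i\lambda(x_1+\dots+x_d)} .
\]
For any $h$ as in Step 1, the function $h*\mu$ is supported in $N$ cubes of side $\varepsilon$, whose total volume is $1/2$. It therefore vanishes at some $x\in(0,1)^d$. Since $x-[0,\varepsilon]^d\subset\Omega$, \eqref{eq:nu} yields
\[
1=|(F_N*\mu)(x)|=|((F_N-h)*\mu)(x)|\le e^{2d}\sup_\Omega|F_N-h| .
\]
By \eqref{eq:reduce}, $E_N(F_N)\ge e^{-2d}$. On the other hand, $V_\phi F_N$ is the translate of $V_\phi\theta$ by $\frac{\lambda}{2\pi}(1,\dots,1)$ in frequency, so $\|F_N\|_{M^1_{1\otimes v_1}}\lesssim\lambda=(2N)^{2/d}$. As $d\ge5$,
\begin{equation}\label{eq:blowup}
N^{1/2}E_N(F_N)\big/\|F_N\|_{M^1_{1\otimes v_1}}\longrightarrow\infty .
\end{equation}

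\noindent\textit{Step 5: A single target.}
For $L=1,2,\dots$, the set $\{f: E_N(f)\le LN^{-1/2}\text{ for all }N\}$ is closed in the Banach space $M^1_{1\otimes v_1}$, which embeds in $L^\infty$ by \eqref{eq:inversion}. Suppose these sets cover the space. By Baire's theorem, one of them contains a closed ball, with centre $F$ and radius $\rho>0$. Whenever $\|f\|_{M^1_{1\otimes v_1}}\le\rho$, we then have
\[
E_{2N}(f)\le E_N(F+f)+E_N(F)\le2LN^{-1/2}.
\]
Since $E_{2N}$ is homogeneous, this contradicts \eqref{eq:blowup}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACC} A.~Abdeljawad, M.~Carioni and E.~Cordero, \emph{Approximation rates for metaplectic neural networks}, arXiv:2608.08872, 2026.

\bibitem{AC} A.~Abdeljawad and E.~Cordero, \emph{Time-frequency analysis for neural networks}, arXiv:2512.15992, 2025.

\bibitem{Barron} A.~R.~Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory 39 (1993), 930--945.

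\bibitem{Feichtinger} H.~G.~Feichtinger, \emph{Modulation spaces on locally compact abelian groups}, Technical report, University of Vienna, 1983.

\bibitem{GS} Y.~V.~Galperin and S.~Samarah, \emph{Time-frequency analysis on modulation spaces $M^{p,q}_m$, $0<p,q\le\infty$}, Appl. Comput. Harmon. Anal. 16 (2004), 1--18.

\bibitem{Grochenig} K.~Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis}, Birkh\"auser, Boston, 2001.

\bibitem{GFWZ} W.~Guo, D.~Fan, H.~Wu and G.~Zhao, \emph{Sharp weighted convolution inequalities and some applications}, Studia Math. 241 (2018), 201--239.

\bibitem{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, Berlin, 1983.

\bibitem{HSWA} K.~Hornik, M.~Stinchcombe, H.~White and P.~Auer, \emph{Degree of approximation results for feedforward networks approximating unknown mappings and their derivatives}, Neural Comput. 6 (1994), 1262--1275.

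\bibitem{HLLS} M.~Hu, B.~Liu, B.~Liu and J.~Shen, \emph{Weighted STSAFT-modulation spaces and approximation by phase-adapted neural networks}, arXiv:2611.16448, 2026.

\bibitem{NS} A.~Neufeld and P.~Schmocker, \emph{Universal approximation property of Banach space-valued random feature models including random neural networks}, arXiv:2312.08410, 2023.

\bibitem{PU} R.~Parhi and M.~Unser, \emph{Modulation spaces and the curse of dimensionality}, International Conference on Sampling Theory and Applications (SampTA), 2023, 1--5.

\bibitem{Pisier} G.~Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B.~Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp.~V, \'Ecole Polytechnique, 1981.

\bibitem{SX} J.~W.~Siegel and J.~Xu, \emph{Approximation rates for neural networks with general activation functions}, Neural Networks 128 (2020), 313--321; numbering as in arXiv:1904.02311.

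\end{thebibliography}

\end{document}
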